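# Collapse and Exactness in Normalization-equivariant Diffusion Models: What One Rescaled Denoiser Can Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) need denoisers at arbitrarily small noise levels, whereas noisy training data provide a denoiser only at the level of the measurements. Normalization-equivariant DMs fill this gap by rescaling that one denoiser. Existing theory compares the rescaled and true denoisers at a fixed input, but does not say what the resulting sampler converges to. Here we study this question for infinite data and an unrestricted model. Our first result is a zero–one law. If the norm of the image is independent of its direction, the sampler collapses to the zero image almost surely when an explicit logarithmic integral of the law of the norm diverges, and otherwise it almost surely does not. The criterion does not depend on the dimension, the noise level, or the law of the direction. Every bounded or sub-Gaussian prior collapses, and no nonzero prior is sampled exactly. We then show that multiplying both gains of the rescaling by one explicit factor gives an exact posterior sampler whenever the norm is chi distributed or constant and independent of an arbitrary direction. For these priors we also obtain an unbiased risk estimate below the measurement noise level. Finally, we prove that, up to Gaussian smoothing, no other non-Gaussian prior admits an exact rescaling, even with a skip connection.

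## 1 Introduction

In astronomy, microscopy and medical imaging, the images available for training are themselves noisy. A typical dataset consists of measurements $y=x+\sigma_n\eta$, where $x\sim p$ is an unknown image in $\mathbb R^n$ and $\eta\sim\mathcal N(0,I)$. Such data suffice to learn the minimum mean squared error (MMSE) denoiser at level $\sigma_n$. Sampling the posterior $p(x|y)$ with a DM, however, requires the denoisers at all levels below $\sigma_n$.

Levac et al. (2025) obtain the missing denoisers by rescaling the available one, and report samples close in quality to those of supervised models. They note that the rescaling is exact for homogeneous priors, which are improper. They also bound its error at a fixed input and a fixed pair of noise levels, assuming that the norm and direction of the image are independent. A sampler accumulates such errors over all noise levels. This raises a question: *what does the sampler converge to, and for which proper priors can any rescaling make it exact?*

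We first show that the sampler is a time-homogeneous Langevin diffusion in rescaled coordinates. Under the independence assumption alone, we find a necessary and sufficient condition for its output to collapse to zero (Theorem 3.1). We then change the input and output gains and obtain an exact sampler for a nonparametric class of proper priors (Theorem 4.1). We prove that this class cannot be enlarged, apart from Gaussian priors and Gaussian smoothing (Theorem 4.2). Lastly, we extend the analysis of collapse to linear inverse problems. All results concern the population limit and continuous time.

## 2 Related Work

**Diffusion Modeling.** Let $D(y,\sigma)=\mathbb E[x\mid x+\sigma\eta=y]$. With $\sigma_s=\sigma_ne^{-s}$, the reverse stochastic differential equation (SDE) started at the measurement is
$$
dX_s=2\big(D(X_s,\sigma_s)-X_s\big)\,ds+\sqrt2\,\sigma_s\,dW_s,\qquad X_0=y. \tag{1}
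$$
As $s\to\infty$, it converges to a sample of $p(x|y)$ (Song et al., 2021; Karras et al., 2022). Karras et al. also surround the network with an input gain, an output gain and a skip connection. Theorem 4.2 determines when these three scalars can carry all the dependence on $\sigma$. Chehab & Korba (2024) dilate a single score to anneal from a point mass to a known target.

**Self-Supervised Learning for Denoising.** Write $|\cdot|$ for the Euclidean norm. For a Lipschitz denoiser $\hat D$, Stein's unbiased risk estimate is
$$
\mathrm{SURE}_\sigma(z)=|z-\hat D(z,\sigma)|^2+2\sigma^2\operatorname{div}\hat D(z,\sigma)-n\sigma^2. \tag{2}
$$
At $z=x+\sigma\eta$, its mean is the supervised risk (Stein, 1981). Levels below $\sigma_n$ have been approached through consistency losses (Daras et al., 2024) and deconvolution aided by clean data (Lu et al., 2025). The NE-SURE loss of Levac et al. (2025) averages $\mathrm{SURE}_{\alpha\sigma_n}(\alpha y+\mu\mathbf 1)$ over gains $\alpha$ and offsets $\mu$.

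**Normalization Equivariant Denoisers.** Equivariance can be built into the architecture (Mohan et al., 2020; Herbreteau et al., 2023) or imposed by a wrapper (Saied & Fleuret, 2026). The closest theory is Theorem 3.1 of Levac et al. and the analysis of Saied & Fleuret, which also invokes independence of contrast and structure. Both concern a single denoising step. We are not aware of earlier results on the limit of the sampler.

**Symmetries of the Heat Equation.** The rescaling in Section 4 is a form of Appell's transformation (Widder, 1963), and similarity solutions of the heat equation are classical (Bluman & Cole, 1969). The constant-norm case is familiar from stochastic localization on the hypercube (El Alaoui et al., 2022). The appearance of chi laws parallels Ferguson's (1962) description of the exponential families that are scale families. Zhao & Ni (2026) use homogeneity to recover tangent geometry from one score. A different requirement, that one regularizer serve all noise levels, forces a Gaussian prior (see Liang et al., 2026).

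## 3 Normalization Equivariant Sampling

In this section, $p$ is an arbitrary probability measure on $\mathbb R^n$. We write $x=R\theta$, where $R=|x|$ is the *contrast* and the unit vector $\theta$ is the *shape*. We say that $p$ *factorizes* if $R$ and $\theta$ can be taken independent. Neither needs to have a density.

As in the theory of Levac et al., we set $\mu=0$; offsets are discussed in Section 5. For each $\alpha$, NE-SURE is then SURE for the signal $\alpha x$ at level $\alpha\sigma_n$. Its population minimizer is therefore
$$
D_{\rm NE}(y,\sigma)=\tfrac{\sigma}{\sigma_n}\,D\big(\tfrac{\sigma_n}{\sigma}y,\sigma_n\big). \tag{3}
$$
We call (1) with $D_{\rm NE}$ in place of $D$ the *rescaled sampler*.

**A Time-Homogeneous Form.** Choose units in which $\sigma_n=1$, and let $\langle\cdot\rangle$ denote the posterior expectation given $y=z$. Define
$$
U(z)=-\log\mathbb E\,e^{-|z-x|^2/2}\ge0,\qquad Q(z)=\langle|z-x|^2\rangle,\qquad B(z)=\langle x\cdot(z-x)\rangle .
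$$
Differentiation, and Jensen's inequality applied to $\langle e^{|z-x|^2/2}\rangle=e^{U}$, give
$$
\nabla U=\langle z-x\rangle,\qquad \Delta U=n-Q+|\nabla U|^2,\qquad |\nabla U|^2\le Q\le 2U. \tag{4}
$$
In particular $\sqrt{2U}$ is 1-Lipschitz, which is Hamilton's (1993) gradient estimate. With $Z_s=e^sX_s$, the rescaled sampler becomes
$$
dX_s=-2e^{-s}\nabla U(Z_s)\,ds+\sqrt2\,e^{-s}dW_s,\qquad dZ_s=\big(Z_s-2\nabla U(Z_s)\big)ds+\sqrt2\,dW_s. \tag{5}
$$
The drift of $Z$ is smooth with linear growth, so $Z$ does not explode. Its generator is $\mathcal L=\Delta+(z-2\nabla U)\cdot\nabla$. Since $B=z\cdot\nabla U-Q$,
$$
\mathcal LU=n+B-|\nabla U|^2. \tag{6}
$$
For $F=|z|^2+4U+3n$, the terms in $z\cdot\nabla U$ cancel, leaving $\mathcal LF=2F-8U-4Q-4|\nabla U|^2$. By (4),
$$
2F-24U\le\mathcal LF\le 2F-8U. \tag{7}
$$

**Understanding Collapse.** At level $\sigma$, the sampler evaluates the learned denoiser at $\sigma_n/\sigma$ times the current image. Its limit therefore depends on how well the prior covers large contrasts. The next theorem identifies how much coverage is needed.

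**Theorem 3.1.** *Let*
$$
u(r)=-\log\mathbb E\exp\Big(-\frac{(r-R)^2}{2\sigma_n^2}\Big),\qquad K(p)=\int_1^\infty\frac{u(r)}{r^3}\,dr .
$$
*For every prior $p$ and every measurement $y$, the rescaled sampler has the following properties.*

1. *The norm $|X_s|$ converges almost surely to a finite limit $L$.*
2. *If $K(p)=\infty$, then $L=0$ almost surely.*
3. *If $K(p)<\infty$ and $p$ factorizes, then $L>0$ almost surely.*

*Proof.* **Convergence.** By (7), $e^{-2s}F(Z_s)+8\int_0^se^{-2v}U(Z_v)\,dv$ is a nonnegative local supermartingale, so it converges almost surely. Hence $e^{-2s}F(Z_s)$ converges, $X_s$ is bounded, and $\delta_s=e^{-s}\sqrt{2U(Z_s)}$ is bounded and lies in $L^2(ds)$.

Let $N_s=\sqrt2\int_s^\infty e^{-v}dW_v$. Almost surely, $N_s\to0$ and $|N_s|\in L^2(ds)$. By (5), the path $\tilde X=X+N$ is $C^1$, with $|\tilde X_s'|\le2\delta_s$. Put $\tilde\delta_s=e^{-s}\sqrt{2U(e^s\tilde X_s)}$. Since $\sqrt{2U}$ is 1-Lipschitz,
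$$
|\tilde\delta_s-\delta_s|\le|N_s|,\qquad |\tilde\delta_s'|\le\tilde\delta_s+|\tilde X_s|+|\tilde X_s'|\quad\text{for a.e. }s.
$$
Thus $\tilde\delta$ is Lipschitz and square integrable, so it tends to zero. It follows that $\delta_s\to0$ and $\tilde X_s'\to0$. Therefore $|X_s|^2=e^{-2s}F(Z_s)-2\delta_s^2-3ne^{-2s}$ converges, and
$$
L^2=\lim_{s\to\infty}e^{-2s}F(Z_s). \tag{8}
$$

**Collapse.** On the event $L>0$, the function $r_s=e^s|\tilde X_s|$ is eventually $C^1$ and satisfies $r_s'/r_s\to1$. Since $|z-x|\ge\big||z|-R\big|$, we have $u(|z|)\le U(z)$. Hence $u(r_s)/r_s^2\le\tilde\delta_s^2/(2|\tilde X_s|^2)$, which is integrable at infinity. The change of variables $r=r_s$ gives $K(p)<\infty$. This proves part 2.

**Survival.** We check the hypotheses of Lemma A.1 in Appendix A. The function $u$ is the one-dimensional instance of $U$, so (4) gives $u'^2\le2u$ and $-2u\le u''\le1$. The function $s\mapsto e^{-s}\sqrt{2u(e^s)}$ is Lipschitz and square integrable on $[0,\infty)$. Thus $u(r)=o(r^2)$ and $u'(r)=o(r)$ as $r\to+\infty$.

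Write $r=z\cdot\theta$ and $g(r)=\log\mathbb E_Re^{rR-R^2/2}=r^2/2-u(r)$. The function $g$ is nondecreasing. By independence,
$$
e^{|z|^2/2-U(z)}=\mathbb E_\theta\,e^{g(z\cdot\theta)}. \tag{9}
$$
Take $z$ along a direction $\theta_0$ in the support of $\theta$, and restrict (9) to the event $\theta\cdot\theta_0\ge1-\epsilon$. This gives $U(z)\le\epsilon|z|^2+o(|z|^2)$ for every $\epsilon\in(0,1)$, which is hypothesis (a).

Given $\theta$, the posterior mean of $R$ is $g'(r)=r-u'(r)\ge0$. The quantity $x\cdot(z-x)=R(r-R)$ is concave in $R$. Therefore
$$
B\le\langle b(r)\rangle,\qquad b(r):=\big(r-u'(r)\big)u'(r)\le\min\{ru'(r),\,r^2/4\},
$$
and $b(r)\le0$ for $r\le0$. Since $r\le|z|$ and $u'(r)=o(r)$, hypothesis (b) follows.

For (c), let $\rho=\sqrt{|z|^2-2U}-1$, and suppose that $U\le|z|^2/100$ with $|z|$ large. Then $0.9|z|\le\rho\le|z|$. By (9), the posterior probability of $\{r<\rho\}$ is at most
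$$
e^{g(\rho)-(\rho+1)^2/2}\le e^{-\rho}.
$$
Otherwise $r$ lies in $[\rho,|z|]$, an interval of length $\ell\le1+U/\rho$. Using $u''\le1$, we get
$$
b(r)\le r\big(u'(\rho)+\ell\big)\le\rho u'(\rho)+\ell\big(|u'(\rho)|+|z|\big)\le\rho u'(\rho)+\tfrac54(\rho+U).
$$
The event $\{r<\rho\}$ adds at most $O(\rho^2e^{-\rho})=O(1)$ to this bound. This proves (c), and Lemma A.1 gives part 3. ∎

Theorem 3.1 can be read as follows. By (7), the sampler loses contrast at a relative rate comparable to $U/F$, and $K(p)$ adds up these losses over all scales. Changing $\sigma_n$ changes $u$ by at most a constant factor, by Jensen's inequality. The criterion is therefore the same at every measurement noise level.

A sufficient condition for collapse, valid for any prior, is
$$
\int_1^\infty\frac{-\log\mathbb P(|x|>r)}{r^3}\,dr=\infty. \tag{10}
$$
Indeed, $u(r)+\log2\ge\min\{r^2/8,\,-\log\mathbb P(R>r/2)\}$. If $K(p)<\infty$, this nondecreasing minimum is $o(r^2)$. It then eventually equals its second term, so (10) fails.

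In particular, all bounded and sub-Gaussian priors collapse. In the other direction, $u(r)\le\frac12-\log\mathbb P(r\le R\le r+1)$. Hence a factorizing prior whose contrast density is proportional to $\exp(-r^2/\log^kr)$ for large $r$ collapses if and only if $k\le1$. Heavy tails alone do not prevent collapse: if $R$ is supported on the powers of two, then $K(p)=\infty$.

Independence cannot be dropped from part 3. Take $x=R(\cos\log R,\sin\log R)$ with $R$ Pareto distributed, so that $K(p)<\infty$. Since $\sqrt{2U}$ dominates the distance to the support, $L>0$ would force $\arg\tilde X_s-s-\log L\to0$ modulo $2\pi$. This contradicts $\tilde X_s'\to0$.

**Posterior Sampling.** A sampler that avoids collapse is still biased.

**Proposition 3.2.** *If, for every $y$, the rescaled sampler converges in law to $p(x|y)$, then $p=\delta_0$.*

*Proof.* Fix $\phi\in C_c^\infty$ and let $v(s,z)=\langle\phi(e^{-s}x)\rangle$. Since $Z$ is time homogeneous, $\mathbb E[\phi(X_T)\mid\mathcal F_s]\to v(s,Z_s)$ boundedly as $T\to\infty$. So $v(s,Z_s)$ is a martingale, and Itô's formula gives $(\partial_s+\mathcal L)v(0,z)=0$.

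By (4), the posterior density $k(z,x)=e^{U(z)-|z-x|^2/2}$ satisfies $\mathcal L_zk=Bk-x\cdot\nabla_xk$. Fixing $z$ and putting $\chi=\phi\,k(z,\cdot)$, we obtain $\int x\cdot\nabla\chi\,dp=B(z)\int\chi\,dp$ for all $\chi\in C_c^\infty$. Hence $\int\chi(\lambda x)\,dp=\lambda^{B(z)}\int\chi\,dp$ for all $\lambda>0$. Letting $\chi\uparrow1$ shows that $B(z)=0$, and letting $\lambda\to0$ then gives $p=\delta_0$. ∎

## 4 Exact Rescaling

In (3), the input and output gains are reciprocal. Without this constraint, exact rescaling becomes possible for proper priors. Let $\mathcal C$ be the class of factorizing priors whose contrast either has a chi density, proportional to $r^{\beta-1}e^{-r^2/2\tau^2}$ with $\beta,\tau>0$, or is constant. In the constant case we set $\tau=0$. The law of the shape is arbitrary. By (10), the rescaled sampler collapses for every member of $\mathcal C$.

**Theorem 4.1.** *Let $p\in\mathcal C$ and $\sigma>0$, and put*
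$$
\gamma=\sqrt{\frac{\tau^2+\sigma_n^2}{\tau^2+\sigma^2}},\qquad a=\gamma\,\frac{\sigma}{\sigma_n},\qquad b=\gamma\,\frac{\sigma_n}{\sigma}.
$$
*Then, for all $y$,*
$$
D(y,\sigma)=a\,D(by,\sigma_n). \tag{11}
$$
*Thus (1), run with the right-hand side of (11), is an exact posterior sampler. Moreover, for $y=x+\sigma_n\eta$ and every Lipschitz denoiser $\hat D$,*
$$
\mathbb E\big[w_\sigma(y)\,\mathrm{SURE}_\sigma(y/b)\big]=\mathbb E\,|\hat D(x+\sigma\eta,\sigma)-x|^2,\qquad w_\sigma(y)\propto\exp\Big(\frac{(1-\sigma^2/\sigma_n^2)|y|^2}{2(\tau^2+\sigma_n^2)}\Big), \tag{12}
$$
*where $w_\sigma$ is normalized to have mean one.*

*Proof.* Write $t=\sigma^{-2}$ and $t_n=\sigma_n^{-2}$. Define
$$
\nu_t(dx)=e^{-t|x|^2/2}p(dx),\qquad M_t(\xi)=\int e^{\xi\cdot x}\nu_t(dx),\qquad\Psi_t=\log M_t,
$$
so that $D(y,\sigma)=\nabla\Psi_t(ty)$.

In the chi case, $p=e^{-|x|^2/2\tau^2}m$ for a measure $m$ with $m(\lambda E)=\lambda^\beta m(E)$. Since $a^2(t+\tau^{-2})=t_n+\tau^{-2}$, the substitution $x=ax'$ gives $M_t(\xi)=a^\beta M_{t_n}(a\xi)$. In the constant case, $a=1$ and $M_t\propto M_{t_n}$. In both cases $at=bt_n$, and (11) follows by taking logarithmic gradients.

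The density of $x+\sigma\eta$ is proportional to $e^{-t|y|^2/2}M_t(ty)$. Hence the density of $b(x+\sigma\eta)$ is proportional to $e^{-t_n|y|^2/2\gamma^2}M_{t_n}(t_ny)$. This is $w_\sigma$ times the density of the measurements. Stein's identity now gives (12). ∎

The gains in (3) are the limit $\tau\to\infty$ of those in (11). Both parameters of the chi law can be estimated from noisy data, because
$$
\beta\tau^2=\mathbb E|y|^2-n\sigma_n^2,\qquad 2\beta\tau^4=\operatorname{Var}|y|^2-4\sigma_n^2\beta\tau^2-2n\sigma_n^4 .
$$
The loss in (12) is unbiased, but it can be noisy. For $\tau>0$, its weight has finite variance only when $\sigma^2>\sigma_n^2/2$.

**Which Priors Can Be Rescaled?** The converse below allows a skip connection and assumes no regularity of the prior or of the gains. We count degenerate Gaussian laws, including point masses, as Gaussian.

**Theorem 4.2.** *For a non-Gaussian prior $p$, the following are equivalent.*

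1. *For uncountably many $\sigma>0$, there are real numbers $a,b,c$ such that $D(y,\sigma)=aD(by,\sigma_n)+cy$ for all $y$.*
2. *Such numbers exist for every $\sigma>0$.*
3. *$p=p_0*\mathcal N(0,\varsigma^2I)$ for some $p_0\in\mathcal C$ and $\varsigma\ge0$.*

*Statements 1 and 2 hold with $c=0$ if and only if $p\in\mathcal C$.*

*Proof.* Assume 3, and let $D_0$ be the denoiser of $p_0$. With $\tilde\sigma^2=\sigma^2+\varsigma^2$, Tweedie's formula gives $(D(y,\sigma)-y)/\sigma^2=(D_0(y,\tilde\sigma)-y)/\tilde\sigma^2$. Statement 2 then follows from (11) applied to $D_0$, with $c=0$ if $\varsigma=0$. Clearly 2 implies 1. We now assume 1.

**Step 1: tying the gains.** No $\Psi_t$ is a polynomial of degree at most two, since otherwise $\nu_t$, and hence $p$, would be Gaussian. In particular $ab\ne0$. Integrating the hypothesis gives, for uncountably many $t$,
$$
\Psi_t(\xi)=\lambda\Psi_{t_n}(h\xi)+\tfrac k2|\xi|^2+d,\qquad\lambda h\ne0, \tag{13}
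$$
where the constants depend on $t$, and $k=0$ when $c=0$.

Choose a unit vector $e$ along which the projection of $\nu_{t_n}$ is not Gaussian. The entire function $\zeta\mapsto M_{t_n}(\zeta e)$ is bounded in modulus by $e^{|\zeta|^2/2t_n}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic. So it has a zero $\zeta_0$, of some multiplicity $j\ge1$. Differentiate (13) along $e$, continue meromorphically, and compare residues at $\zeta_0/h$. This shows that $\lambda j$ is an integer.

Consequently, uncountably many $t$ share the same $\lambda$ and the same sign of $h$. One of them, $t_0$, is a limit of the others. For these $t$,
$$
\Psi_t(\xi)=\Psi_{t_0}(h_t\xi)+\tfrac{k_t}2|\xi|^2+d_t,\qquad h_t>0 .
$$
Some partial derivative of $\Psi_{t_0}$ of order at least three is nonzero at the origin. Comparing this derivative, and then those of orders two and zero, shows that $h_t,k_t,d_t$ are restrictions of functions that are smooth near $t_0$. We may therefore differentiate at $t_0$. Since $\partial_tM_t=-\frac12\Delta M_t$, the function $M=M_{t_0}$ satisfies
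$$
\Delta M=\omega_0\,\xi\cdot\nabla M+(\delta|\xi|^2+\beta_0)M
$$
for real constants $\omega_0,\delta,\beta_0$. Without a skip connection, $\delta=0$.

**Step 2: removing the quadratic term.** For real $v$, the positive function $N=e^{-v|\xi|^2/2}M$ satisfies
$$
\Delta N=(\omega_0-2v)\,\xi\cdot\nabla N+\big((\delta+\omega_0v-v^2)|\xi|^2+\beta_0-nv\big)N .
$$
We claim that, for some $v$, the function $N$ is the Laplace transform of a finite positive measure $\nu$ and satisfies
$$
\Delta N=\omega\,\xi\cdot\nabla N+\beta_1N \tag{14}
$$
with constants $\omega,\beta_1$. If $\delta=0$, take $v=0$. Suppose now that $\delta\neq0$.

If $\omega_0^2+4\delta<0$, then $v=\omega_0/2$ gives $\Delta N\le-N$ outside a compact set. Take a ball outside this set with first Dirichlet eigenvalue $\lambda_1<1$ and eigenfunction $\phi>0$. Green's formula gives $\int\phi\Delta N\ge-\lambda_1\int\phi N$, a contradiction.

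So we can choose a root $v$ of $\delta+\omega_0v-v^2$ with $\omega=\omega_0-2v\ge0$, and (14) holds. For small $t_1>0$, the function
$$
\Phi(t,\xi)=\exp\Big(-\frac{\beta_1}2\int_0^t\frac{dt'}{1+\omega t'}\Big)\,N\Big(\frac{\xi}{\sqrt{1+\omega t}}\Big)
$$
is a positive solution of $\partial_t\Phi+\frac12\Delta\Phi=0$ on $(-t_1,\infty)\times\mathbb R^n$. Every such solution has the form $\int e^{\xi\cdot x-t|x|^2/2}\nu(dx)$ for a positive measure $\nu$ (Widder, 1963, for $n=1$; Lin & Zhang, 2019, for all $n$). Setting $t=0$ proves the claim.

**Step 3: identifying $\nu$.** Equation (14) says that
$$
\int\big(|x|^2\phi-\omega\,x\cdot\nabla\phi-\beta_1\phi\big)\,d\nu=0
$$
for $\phi(x)=e^{\xi\cdot x}$. By analytic continuation and Fourier inversion, the same holds for all $\phi\in C_c^\infty$. If $\omega=0$, then $\nu$ is carried by the sphere $|x|^2=\beta_1$.

If $\omega\ne0$, put $m=e^{|x|^2/2\omega}\nu$ and $\beta=\beta_1/\omega$. Then $\int(x\cdot\nabla\chi+\beta\chi)\,dm=0$ for all $\chi\in C_c^\infty$, so $m(\lambda E)=\lambda^\beta m(E)$ for $\lambda>0$. Unless $m$ is carried by the origin, local finiteness forces $\beta>0$. In that case $m$ is the product of $r^{\beta-1}dr$ and a measure on the unit sphere, and finiteness of $\nu$ forces $\omega>0$. In every case, $\nu$ is a multiple of a member of $\mathcal C$.

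**Step 4: returning to $p$.** Suppose that $v<0$. Then $\nu=\nu_{t_0}*\mathcal N(0,|v|I)$ has a positive continuous density. So $\omega\neq0$, and the homogeneous density of $m$ is continuous and positive at the origin, hence constant. This makes $\Psi_{t_0}$ quadratic, a contradiction.

Therefore $v\ge0$ and $p=e^{t_0|x|^2/2}\big(\nu*\mathcal N(0,vI)\big)$. Finiteness of $p$ requires $\kappa:=1-t_0v>0$. Completing the square shows that $p$ is the law of $x'/\kappa+\sqrt{v/\kappa}\,\eta$, where $x'$ is independent of $\eta$ and has law proportional to $e^{t_0|x|^2/2\kappa}\nu$. This law is finite, so it belongs to $\mathcal C$. This proves 3, with $\varsigma=0$ when there is no skip connection. ∎

Uncountability is needed. The prior $p\propto\sum_{k\in\mathbb Z}2^ke^{-4^k/2}\delta_{2^k}$ is not of the form in statement 3. Yet the proof of Theorem 4.1 shows that it satisfies (11), with $\tau=1$, at the infinitely many levels for which $a$ is a power of two.

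## 5 Denoising Examples

**Bounded Images.** The loss of contrast is already large at a finite stopping level, and offsets do not remove it. Let $x\in[0,1]^n$ and $\alpha=\sigma/\sigma_n$. With random offsets, the population minimizer of NE-SURE is the MMSE denoiser of $\alpha x+\mu\mathbf 1$. Its output $D_s$ at time $s$ therefore lies in $e^{-s}[0,1]^n+\mathbb R\mathbf 1$. Solving (1) gives
$$
X_s=e^{-2s}x+2\int_0^se^{-2(s-v)}D_v\,dv+G_s,\qquad G_s\sim\mathcal N(0,\sigma_s^2I).
$$
At level $\sigma$, the first two terms sum to an element of $\alpha(2-\alpha)[0,1]^n+\mathbb R\mathbf 1$. For $\sigma_n=0.075$ and $\sigma_{\min}=0.01$, the values used by Levac et al., less than a quarter of the pixel range remains. Their reported PSNR values are incompatible with such a loss. Their networks must therefore differ substantially from the population minimizer on the inputs that the sampler visits.

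**Renormalizing the Output.** Multiplying the output by $\sigma_n/\sigma$ does not repair it. Let $\sigma_n=1$, and let $x'$ be an independent copy of $x$. By (5), $Z$ is the Langevin diffusion for the unnormalized density
$$
e^{|z|^2/2-2U(z)}=\mathbb E\big[e^{x\cdot x'}e^{-|z-x-x'|^2/2}\big].
$$
For bounded images this is integrable. A nonexplosive Langevin diffusion with a smooth positive target converges to it in total variation from every starting point (Roberts & Tweedie, 1996, Theorem 2.1). The renormalized output thus forgets $y$. It converges in law to a noisy sum of two images, drawn with weight $e^{x\cdot x'}$.

**Sparse Coefficients.** Let $n=1$, $\sigma_n=1$ and $p(x)\propto e^{-\lambda|x|}$. Then $U'=\lambda\langle\operatorname{sign}x\rangle$ is bounded and tends to $\lambda$ at $+\infty$. By (5) and dominated convergence, $X_\infty-y$ converges in law to $\mathcal N(-2\lambda,1)$ as $y\to+\infty$. Under the true posterior, $x-y$ converges to $\mathcal N(-\lambda,1)$. The sampler survives, but it shrinks large coefficients twice as much as it should.

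## 6 Extension to Linear Inverse Problems

For measurements $y=Ax+\sigma_n\eta$, Levac et al. run the SDE in measurement space. The corresponding rescaled sampler is that of Section 3 for the prior of $Ax$. We analyze this sampler, without the additional equivariant imaging term in their loss. The law of $Ax$ need not factorize, so survival does not follow from Theorem 3.1.

**Theorem 6.1.** *If $x$ satisfies (10), then $L=0$ almost surely, for every $A$ and $y$. Suppose instead that $p$ factorizes, that $|A\theta|\ge c>0$ almost surely, and that $R$ has a positive $C^1$ density $f$ on $(0,\infty)$ with*
$$
-rf'(r)/f(r)\le C(1+r^k)\quad\text{for some }k\in(0,2).
$$
*Then $L>0$ almost surely, for every $y$.*

*Proof.* Since $|Ax|\le\|A\||x|$, condition (10) passes to $Ax$. This gives the first claim.

For the second, set $\sigma_n=1$ and $w=A\theta$, and define $U,Q,B$ from the prior of $Rw$. The hypothesis gives $f(r)\ge e^{-C'r^k}$ for large $r$. Take $w_0$ in the support of $w$, and restrict the expectation defining $U$ to $R\in[r,r+1]$ and $|w-w_0|\le\epsilon$. This gives $U(rw_0)\le\frac12(\epsilon r+\|A\|)^2+O(r^k)$, which implies hypothesis (a) of Lemma A.1.

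Next, $B$ is the posterior mean of $R\,\partial_R(-|z-Rw|^2/2)$. We integrate by parts in $R$. The boundary terms vanish along suitable sequences because $f$ is integrable, and we obtain $B\le C\langle1+R^k\rangle$. By (4), $c^2\langle R^2\rangle\le2|z|^2+2Q=O(|z|^2)$. Hence $B\le C''|z|^k$ for large $|z|$. Hypotheses (b) and (c) hold with $u(r)=r^k$, and the lemma applies. ∎

For such contrast laws, the bound $|A\theta|\ge c$ holds by compactness whenever $A$ is injective on the support of $p$. Under this condition, a factorizing prior with contrast density proportional to $r^{\beta-1}e^{-r^k}$ collapses if and only if $k\ge2$.

## 7 Conclusion

When contrast and shape are independent, one integral decides whether a diffusion sampler built from a rescaled denoiser collapses. With reciprocal gains, the sampler is never exact for a nonzero prior. With corrected gains, it is exact for chi or constant contrast and any shape law. Among non-Gaussian priors, only these and their Gaussian smoothings admit an exact rescaling.

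We have not proved that the direction of $X_s$ converges when $L>0$, and we have not studied the finite-sample behavior of (11) and (12). It also remains to identify the inductive bias that keeps trained networks away from the collapsing minimizer of their loss.

## A Appendix

### A.1 A Criterion for Survival

We use the notation of Section 3, with $\sigma_n=1$. For $\epsilon\le1/100$ and $r_0\ge100$, let
$$
\Omega=\{z:|z|\ge r_0,\ U(z)\le\epsilon|z|^2\},\qquad\rho=\sqrt{|z|^2-2U}-1 .
$$
On $\Omega$ we have $0.9|z|\le\rho\le|z|$.

**Lemma A.1.** *Let $p$ be any prior. Let $u\ge0$ be any function that, for large $r$, is $C^2$ with $u'^2\le2u$ and $u''\ge-2u$, and that satisfies $\int^\infty u(r)r^{-3}dr<\infty$. Assume:*

- *(a) $\liminf_{|z|\to\infty}U/|z|^2=0$;*
- *(b) $\limsup_{|z|\to\infty}B/|z|^2\le0$;*
- *(c) $B\le\rho u'(\rho)+\frac54U+C(\rho+u(\rho))$ on $\Omega$, for some $\epsilon,r_0,C$.*

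*Then $L>0$ almost surely, from every starting point.*

*Proof.* As in Section 3, the assumptions on $u$ imply $u(r)=o(r^2)$ and $u'(r)=o(r)$. Decreasing $\epsilon$ and increasing $r_0$ preserves (c). We take $\epsilon$ small and then $r_0$ large. Below, $u$ and its derivatives are evaluated at $\rho$, and $C$ may change from line to line.

**Step 1: a Lyapunov function on $\Omega$.** Let $\psi=\frac12|z|^2-U=\frac12(\rho+1)^2$. By (4), $\nabla\psi=z-\nabla U$ and $0\le\Delta\psi\le2U$. Hence $\mathcal L\psi=(\rho+1)^2+O(\rho\sqrt U)$. Since also $\mathcal L\psi=(\rho+1)\mathcal L\rho+|\nabla\rho|^2$, we obtain
$$
|\nabla\rho|\le2,\qquad\mathcal L\rho=\rho+O(1+\sqrt U),
$$
with an absolute implied constant. We may thus assume $|\mathcal L\rho-\rho|\le\rho/20$.

Put $T(\rho)=\int_\rho^\infty(r+u(r))r^{-3}dr$, so that $T\to0$ and $T''=O(\rho^{-2})$. The chain rule gives
$$
\mathcal L\rho^{-1}\le-\frac1{2\rho},\qquad-\frac94\le\rho^2\mathcal L\rho^{-2}\le-\frac74,\qquad\mathcal L\,T(\rho)\le-\frac{\rho+u}{2\rho^2}. \tag{15}
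$$
It also gives
$$
\mathcal L\,u(\rho)\ge\rho u'-C\sqrt u\,(1+\sqrt U)-8u\ge\rho u'-\tfrac14U-C(1+u).
$$

Let $V=U-u(\rho)$. By (6) and (c), the terms $\rho u'$ cancel, and $\mathcal LV\le\frac32U+C(\rho+u)$. Since $|\nabla V|=O(\rho)$, we have $\nabla V\cdot\nabla\rho^{-2}=O(\rho^{-2})$. The product rule and (15) now yield
$$
\mathcal L\big(V\rho^{-2}\big)\le\rho^{-2}\big(-\tfrac14U+C_1(\rho+u)\big)
$$
for some constant $C_1>0$. Therefore
$$
H=\frac V{\rho^2}+2C_1T(\rho)+\frac{r_0}\rho+\frac\epsilon4\qquad\text{satisfies}\qquad\mathcal LH\le-\frac{U+1}{4\rho^2}\quad\text{on }\Omega. \tag{16}
$$

For large $r_0$ we have $u\le\epsilon\rho^2/4$, so $H\ge U/\rho^2+r_0/\rho$. In particular, $H\ge0$ on $\Omega$ and $H\ge\epsilon$ on $\partial\Omega$. For large $r_1>r_0$, we also have $H\le\epsilon/2$ on
$$
\Gamma=\{z:|z|\ge r_1,\ U(z)\le\epsilon|z|^2/8\}.
$$

**Step 2: survival from $\Gamma$.** Start $Z$ in $\Gamma$. By (16) and optional stopping, with probability at least $1/2$ the process never leaves $\Omega$ and $\int_0^\infty(U+1)\rho^{-2}ds<\infty$.

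By (4), $|\nabla F|^2\le12F$. Together with (7), this gives $\mathcal L\log F\ge2-24(U+1)/F$. The local martingale part of $\log F(Z_s)$ has quadratic variation at most $24\int F^{-1}ds$. Since $F\ge\rho^2$, on the above event this local martingale converges and $\log F(Z_s)-2s$ is bounded below. By (8), $L>0$ on that event.

**Step 3: reaching $\Gamma$.** On the set $\Omega'=\{|z|>r_1,\ U>\epsilon|z|^2/8\}$, the function $J=\log U-\frac14\log|z|^2$ is bounded below. Put $q=|\nabla U|/|z|$. Using (6), (b), and $U\le|z|^2$ for large $|z|$, we get
$$
\mathcal L\log U\le-q^2+o(1),\qquad\mathcal L\log|z|^2\ge2-4q-o(1)
$$
as $|z|\to\infty$ in $\Omega'$. Hence $\mathcal LJ\le-q^2+q-\frac12+o(1)\le-\frac18$, after increasing $r_1$. So $Z$ leaves $\Omega'$ in finite time almost surely, entering either $\Gamma$ or the ball $\{|z|\le r_1\}$.

By (a), $\Gamma$ has nonempty interior. The drift is locally bounded, so Girsanov's theorem shows that the probability of lying in $\Gamma$ at time one is bounded below over all starting points in that ball. With Step 2 and the strong Markov property, this gives $\inf_z\mathbb P_z(L>0)>0$.

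**Step 4: the zero–one law.** The event $\{L>0\}$ is invariant under time shifts of $Z$. By Lévy's zero–one law, $\mathbb P_{Z_s}(L>0)\to\mathbf 1_{\{L>0\}}$ almost surely. The left-hand side is bounded away from zero, so $L>0$ almost surely. ∎
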